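\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\e{{\bf e}}
\def\ba{{\bf a}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bw{{\bf w}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mB{{\mathbb B}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\la{\langle}
\def\ra{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Complex phase retrieval via rank two measurements -- the emulation is \emph{exact}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic \cite{Sto25} studies complex phase retrieval (PR) through a real model with rank two measurements. The two models have different covariances and the objective is non-convex, so the usual comparison and universality theorems do not connect them. We prove that the emulation is asymptotically exact. For a broad class of losses, including the amplitude and intensity ones, the two \emph{parametric manifolds} are uniformly close and therefore have the same phase transitions.

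This follows from a general principle. In any problem $\min_{\x\in S}\Psi(\x,A\x)$, with $S$ an arbitrary subset of the unit ball and $\Psi(\x,\cdot)$ arbitrary $1$-Lipschitz functions, a complex $m\times n$ Gaussian matrix can be replaced by a real $2m\times 2n$ one. For $m$ proportional to $n$ the expected value changes by $O((n\log n)^{3/8})$, on a natural scale of $\sqrt n$. No convexity, separability or symmetry is assumed. In particular, Gordon's min-max inequality, its convex converse, and the phase transition for convex cones hold over $\mC$, up to lower order errors. The proof rests on a sharp dimension-free inequality which shows that a weak random perturbation makes the overlaps of \emph{every} Gibbs measure nearly real.

\vspace*{0.2in} \noindent {\bf Index Terms: Complex phase retrieval; Rank $d$ measurements; Gaussian comparison; Random duality theory}.

\section{Introduction}
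\label{sec:intro}

Let a unit vector $\bar\x\in\mC^n$ be observed through
\begin{equation}
\y_i=|\ba_i^*\bar\x|,\qquad i=1,\dots,m, \label{eq:cpr}
\end{equation}
where the real and imaginary parts of all entries of the $\ba_i$ are independent standard normals. Practical solvers, such as the Wirtinger flow \cite{CLS15}, descend along a non-convex objective
\begin{equation}
\sum_{i=1}^m\ell(\ba_i^*\x,\y_i),\qquad\mbox{typically with}\quad \ell(z,y)=(|z|-y)^2\quad\mbox{or}\quad \ell(z,y)=(|z|^2-y^2)^2. \label{eq:obj}
\end{equation}
These two choices are the amplitude and the intensity loss. In \cite{Sto25real,Sto25} the success of \emph{descending} algorithms is predicted from the shape of the parametric manifold. This is the minimum of (\ref{eq:obj}) as a function of the norm of $\x$ and of its overlap with $\bar\x$.

The tool used there, Random duality theory (RDT), requires a real matrix with independent entries. Identify $\mC^n$ with $\mR^{2n}$ and write $J$ for multiplication by the imaginary unit. Then (\ref{eq:cpr}) becomes
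\begin{equation}
\y_i^2=(\ba_i^T\bar\x)^2+((J\ba_i)^T\bar\x)^2. \label{eq:realify}
\end{equation}
The rank two \emph{emulation} of \cite{Sto25} replaces $J\ba_i$ by an independent copy of $\ba_i$. Everything that this analysis says about complex PR depends on the replacement being harmless, which is not proved there. We prove it here, as a case of a general theorem.

\subsection{A first look at the difficulty}
\label{sec:diff}

Let $A\in\mR^{2m\times 2n}$ be the real form of the complex sensing matrix, and let $G\in\mR^{2m\times 2n}$ have iid standard normal entries. Then
\begin{equation}
\mE(\bv^TA\x)(\bv'^TA\x')-\mE(\bv^TG\x)(\bv'^TG\x')=(\bv^TJ\bv')(\x^TJ\x'). \label{eq:mismatch}
\end{equation}
The right hand side can be of order one and can have either sign. This rules out a direct use of the Slepian and Gordon inequalities. It also rules out universality arguments based on matching second moments.

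The mismatch can matter at the leading order. We give in Section \ref{sec:comp} a problem in two vectors whose values for $A$ and $G$ differ by order $\sqrt n$. For a single vector, $A\x$ and $G\x$ have the same law. This is not sufficient by itself either: we also give a Gaussian matrix with this property whose one-vector optima differ from those of $G$ by order $\sqrt n$.

\subsection{Isotropic rank $d$ measurements}
\label{sec:iso}

Let $M=dm$. We call $A\in\mR^{M\times N}$ an \emph{isotropic rank $d$ ensemble} if it consists of $m$ iid centered, jointly Gaussian blocks $A_i\in\mR^{d\times N}$ such that
\begin{equation}
A_i\x\sim{\mathcal N}(0,\|\x\|^2I_d)\qquad\mbox{for every }\x\in\mR^N. \label{eq:iso}
\end{equation}
Throughout, $G\in\mR^{M\times N}$ has iid standard normal entries. It is the rank $d$ model of \cite{Sto25}. Complex Gaussian matrices satisfy (\ref{eq:iso}) with $d=2$, quaternionic ones with $d=4$, and complex rank $k$ measurements with $d=2k$.

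By (\ref{eq:iso}), for $a,b\leq d$,
\begin{equation}
\mE(A_i\x)_a(A_i\x')_b=\delta_{ab}\,\x^T\x'+\x^TJ_{ab}\x',\qquad J_{aa}=0,\quad J_{ba}=J_{ab}^T=-J_{ab},\quad\|J_{ab}\|\leq1. \label{eq:cov}
\end{equation}
Indeed, taking $\x'=\x$ shows that $J_{ab}$ is antisymmetric, and the norm bound is the Cauchy--Schwarz inequality.

Norms are Euclidean for vectors and operator norms for matrices, and $\mB^N$ is the unit ball of $\mR^N$. For $\z\in\mR^M$, $\z_i\in\mR^d$ is its $i$-th block. Since $\bv^TA\x\sim{\mathcal N}(0,1)$ for all unit $\bv$ and $\x$, we have $A^T\bv\sim{\mathcal N}(0,\|\bv\|^2I_N)$ and the following two facts.
\begin{itemize}
\item[(F1)] By the usual net argument, $\|A\|\leq C\sqrt{M+N}$ in expectation and with probability at least $1-e^{-(M+N)}$.
\item[(F2)] $A$ is a linear image of a standard normal vector $\g$, with $\|A\|\leq\|\g\|$. Hence any $F$ that is $1$-Lipschitz in the operator norm satisfies $\mP(|F(A)-\mE F(A)|>t)\leq2e^{-t^2/2}$.
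\end{itemize}

\subsection{Relevant prior work}
\label{sec:prior}

\noindent$\star$ \underline{\emph{Real Gaussian matrices:}} Gordon's inequality \cite{Gor88} underlies RDT \cite{Sto13} and the convex Gaussian min-max theorem \cite{TOH15}. The phase transition for general convex cones is established in \cite{ALMT14}. For non-convex losses, replica symmetric formulas are proved under a stability condition in \cite{VDGK25}, and the general case is discussed in \cite{MZ26}. Exact free energies of the real spherical and Ising perceptrons were recently obtained (see \cite{OAI26} and the references in \cite{CM26}). All these results concern real matrices.

\vspace{.05in}
\noindent$\star$ \underline{\emph{Complex Gaussian matrices:}} Precise results exist for particular problems. Convex examples are the complex LASSO \cite{MAYB13}, PhaseMax \cite{SAH18}, and the complex regression covered by the convex min-max theorem of \cite{BP25}. Bayes-optimal complex PR with separable priors is treated in \cite{MLKZ20}. These problems are all replica symmetric. General universality theorems \cite{OT18,MS22} compare matrices with \emph{equal} covariances. We are not aware of an earlier real--complex comparison that is exact to leading order for general non-convex objectives.

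\vspace{.05in}
\noindent$\star$ \underline{\emph{Overlaps of Gibbs measures:}} The closest predecessor of our key lemma is due to Panchenko \cite{Pan18}. He showed that, after a suitable perturbation, overlap matrices of vector spin glasses are asymptotically symmetric. For complex spins this implies that overlaps are asymptotically real. His proof goes through ultrametricity \cite{Pan13} and gives no rate. The use of a weak polynomial perturbation, and the integration by parts that we start from, go back to \cite{AC98,GG98}. What we add is that one exact, one-sided form of the simplest Ghirlanda--Guerra identity already gives the conclusion, at the optimal rate and for every measure.

\subsection{Our contributions}
\label{sec:contrib}

\begin{itemize}
\item Under a perturbation of strength $h$, the imaginary part of the overlap of any Gibbs measure has mean square at most $4/h$. The order $1/h$ is optimal (Lemma \ref{lem:real}).
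\item Free energies and optimal values of all Lipschitz one-vector problems agree to leading order for $A$ and $G$, with explicit non-asymptotic errors (Theorems \ref{thm:free}--\ref{thm:sup}).
\item The parametric manifolds of complex PR and of its rank two emulation are uniformly close. This holds with noise and for a broad class of losses. For Lipschitz objectives, arbitrary signal constraints are allowed as well (Theorem \ref{thm:pr}). The single funnel phase transitions of the two models therefore coincide (Corollary \ref{cor:pt}).
\item Random duality, strong random duality, and the conic phase transition extend to complex matrices (Corollaries \ref{cor:gordon} and \ref{cor:cone}).
\end{itemize}

\section{Comparison of rank $d$ ensembles}
\label{sec:comp}

The argument has four steps, which we take in turn.

\begin{center}
\fbox{\small\begin{tabular}{ll}
1) \emph{Making the overlaps real} & 2) \emph{Comparing free energies}\\
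3) \emph{Comparing optimal values} & 4) \emph{Checking that the hypotheses are needed}
\end{tabular}}
\end{center}

\noindent\underline{1) \textbf{\emph{Making the overlaps real:}}} Let $\g_p\in(\mR^N)^{\otimes p}$, $p=1,2,3$, be independent standard normal tensors, and set
\begin{equation}
P(\x)=\sum_{p=1}^3\g_p\cdot\x^{\otimes p}. \label{eq:P}
\end{equation}

\begin{lemma}\label{lem:real}
Let $\mu$ be a probability measure on $\mB^N$ and let $h>0$. Write $\la\cdot\ra$ for the average over independent samples $\x^1,\x^2,\dots$ from the probability measure proportional to $e^{hP(\x)}\mu(d\x)$. For every antisymmetric $J$ with $\|J\|\leq1$,
\begin{equation}
\mE\left\la\big((\x^1)^TJ\x^2\big)^2\right\ra\leq\frac4h. \label{eq:real}
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho(\x)=e^{hP(\x)}/\int e^{hP}d\mu$ and $I_{jk}=(\x^j)^TJ\x^k$. Fix $p\in\{1,2,3\}$ and $\x\in\mB^N$. Put
\[
\bu=(J^T\x)^{\otimes p},\qquad X(\x)=\g_p\cdot\bu,\qquad K(\x')=(\x^TJ\x')^p.
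\]
Let $D$ be the derivative with respect to $\g_p$ in the direction $\bu$. Then $DP(\x')=K(\x')$. Antisymmetry gives $K(\x)=0$, so only the denominator of $\rho(\x)$ is affected, and
\[
D\rho(\x)=-h\rho(\x)\la K\ra,\qquad D^2\rho(\x)=h^2\rho(\x)\left(2\la K\ra^2-\la K^2\ra\right).
\]
Gaussian integration by parts gives
\[
\mE X(\x)\rho(\x)=\mE D\rho(\x),\qquad \mE X(\x)^2\rho(\x)=\|\bu\|^2\mE\rho(\x)+\mE D^2\rho(\x).
\]
We integrate over $\mu(d\x)$ and use $\|\bu\|\leq1$ to obtain
\[
\mE\la X\ra=-h\mE\la I_{12}^p\ra,\qquad \mE\la X^2\ra\leq1+h^2\mE\la2I_{12}^pI_{13}^p-I_{12}^{2p}\ra.
\]
Since $(\mE\la X\ra)^2\leq\mE\la X^2\ra$,
\begin{equation}
\left(\mE\la I_{12}^p\ra\right)^2\leq h^{-2}+\mE\la2I_{12}^pI_{13}^p-I_{12}^{2p}\ra,\qquad p=1,2,3. \label{eq:gg}
\end{equation}

Now consider the power sums around a triangle of replicas,
\[
s_p=I_{12}^p+I_{23}^p+I_{31}^p.
\]
The replicas are exchangeable and $I_{jk}=-I_{kj}$, so
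\begin{equation}
\mE\la s_p^2\ra=3\mE\la I_{12}^{2p}\ra+6(-1)^p\,\mE\la I_{12}^pI_{13}^p\ra. \label{eq:sp}
\end{equation}
For $p=1$ and $p=3$, (\ref{eq:gg}) and (\ref{eq:sp}) give
\begin{equation}
\mE\la s_1^2\ra\leq3h^{-2},\qquad\mE\la s_3^2\ra\leq3h^{-2}. \label{eq:odd}
\end{equation}
For $p=2$ they give
\begin{equation}
\left(\mE\la I_{12}^2\ra\right)^2\leq h^{-2}+\frac13\mE\la s_2^2-2s_4\ra. \label{eq:even}
\end{equation}
The fourth elementary symmetric polynomial of three numbers is zero. By Newton's identities, this means that
\[
3(s_2^2-2s_4)=6s_1^2s_2-s_1^4-8s_1s_3.
\]
Since $s_2\leq3$, the right hand side is at most $18s_1^2+8|s_1s_3|$. By (\ref{eq:odd}) its mean is at most $78h^{-2}$. Then (\ref{eq:even}) gives $(\mE\la I_{12}^2\ra)^2\leq(1+78/9)h^{-2}<16h^{-2}$.
\end{proof}

The rate cannot be improved. Take $\mu$ uniform on the two basis vectors of $\mR^2$ and $J$ the rotation by $\pi/2$. With probability of order $1/h$ both points have Gibbs weight at least $1/4$. The left hand side of (\ref{eq:real}) is therefore at least a constant times $1/h$ for $h\geq1$.

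\vspace{.1in}
\noindent\underline{2) \textbf{\emph{Comparing free energies:}}} Because Lemma \ref{lem:real} holds for every $\mu$, we can apply it conditionally on the sensing matrix.

\begin{theorem}\label{thm:free}
Let $A$ be an isotropic rank $d$ ensemble and $\mu$ a probability measure on $\mB^N$. Let $\Psi:\mB^N\times\mR^M\to\mR$ be measurable and $L$-Lipschitz in its second argument, with $\Psi(\cdot,0)$ bounded. Then
\begin{equation}
\left|\mE\log\int e^{\Psi(\x,A\x)}\mu(d\x)-\mE\log\int e^{\Psi(\x,G\x)}\mu(d\x)\right|\leq3(dL^2)^{4/5}. \label{eq:free}
\end{equation}
\end{theorem}

\begin{proof}
Convolving $\Psi(\x,\cdot)$ with a narrow mollifier changes it by a uniformly small amount and preserves the Lipschitz bound. We may thus assume that it is smooth, with uniformly bounded second derivatives.

Take $A$, $G$ and $P$ independent. For $B\in\mR^{M\times N}$ set
\[
F_h(B)=\log\int e^{\Psi(\x,B\x)+hP(\x)}\mu(d\x).
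\]
Each $P(\x)$ is centered with variance at most $3$. Two applications of Jensen's inequality give
\begin{equation}
0\leq\mE_PF_h(B)-F_0(B)\leq\frac32h^2. \label{eq:cost}
\end{equation}

Let $\la\cdot\ra$ be the Gibbs average associated with $F_h(B)$, and let $\bv(\x)=\nabla_\z\Psi(\x,B\x)$. Index the rows of $B$ by pairs $(i,a)$ with $i\leq m$ and $a\leq d$. Then
\begin{equation}
\frac{\partial^2F_h}{\partial B_{ia,j}\partial B_{ib,k}}=\big\la(\partial_{ia}\partial_{ib}\Psi+\bv_{ia}\bv_{ib})\x_j\x_k\big\ra-\la\bv_{ia}\x_j\ra\la\bv_{ib}\x_k\ra. \label{eq:hess}
\end{equation}
Interpolate through $A(t)=\sqrt tA+\sqrt{1-t}\,G$. By (\ref{eq:cov}), $\frac{d}{dt}\mE F_h(A(t))$ is one half of the expectation of (\ref{eq:hess}), multiplied by $(J_{ab})_{jk}$ and summed over all indices. The first term of (\ref{eq:hess}) contributes nothing, because $\x^TJ_{ab}\x=0$. Hence
\begin{equation}
\frac{d}{dt}\mE F_h(A(t))=-\frac12\mE\Big\la\sum_{a,b}V_{ab}\,(\x^1)^TJ_{ab}\x^2\Big\ra,\qquad V_{ab}=\sum_{i=1}^m\bv_{ia}(\x^1)\bv_{ib}(\x^2). \label{eq:der}
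\end{equation}
We have $\sum_{a,b}V_{ab}^2\leq\|\bv(\x^1)\|^2\|\bv(\x^2)\|^2\leq L^4$. Conditionally on $A(t)$, Lemma \ref{lem:real} applies to the measure proportional to $e^{\Psi(\x,A(t)\x)}\mu(d\x)$ and to each $J_{ab}$. By the Cauchy--Schwarz inequality,
\[
\left|\frac{d}{dt}\mE F_h(A(t))\right|\leq\frac{L^2}{2}\sqrt{\frac{4d^2}{h}}=\frac{dL^2}{\sqrt h}.
\]
Together with (\ref{eq:cost}), this bounds the left hand side of (\ref{eq:free}) by $\frac32h^2+dL^2/\sqrt h$. Choose $h=(dL^2)^{2/5}$.
\end{proof}

For a sum of $O(n)$ Lipschitz single-measurement terms one has $L^2=O(n)$. The free energy is then on the scale $n$ and the error is $O(n^{4/5})$, at every fixed temperature. As an example, take a complex perceptron with potential $u({\rm Re}\,z)+u({\rm Im}\,z)$, where $u$ is bounded and Lipschitz. With weights on the complex sphere, or in $\{\pm1\pm\sqrt{-1}\}^n/\sqrt{2n}$, its limiting free energy per real coordinate is that of the real spherical or Ising perceptron found in \cite{OAI26}.

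\vspace{.1in}
\noindent\underline{3) \textbf{\emph{Comparing optimal values:}}} The following is our main general result. For a sufficiently large absolute constant $C_0$, set
\begin{equation}
\Delta=C_0\sqrt d\,\big(N\log(M+N)\big)^{3/8}. \label{eq:Delta}
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ be an isotropic rank $d$ ensemble and $S\subset\mB^N$ any nonempty set. For each $\x\in S$ let $\Psi(\x,\cdot):\mR^M\to\mR$ be $1$-Lipschitz, and assume $\inf_S\Psi(\cdot,0)>-\infty$. Then
\begin{equation}
\Big|\mE\inf_{\x\in S}\Psi(\x,A\x)-\mE\inf_{\x\in S}\Psi(\x,G\x)\Big|\leq\Delta. \label{eq:main}
\end{equation}
For finite $S$ one can replace $\Delta$ by $4\sqrt d(\log|S|)^{3/8}$. Each infimum is within $t$ of its mean with probability at least $1-2e^{-t^2/2}$.
\end{theorem}

\begin{proof}
Suppose first that $S$ is finite. The case $|S|=1$ follows from (\ref{eq:iso}), so assume $\Lambda=\log|S|>0$. For $\mu$ uniform on $S$ and any $\beta>0$,
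\[
0\leq-\frac1\beta\log\int e^{-\beta\Psi(\x,B\x)}\mu(d\x)-\min_{\x\in S}\Psi(\x,B\x)\leq\frac\Lambda\beta.
\]
By Theorem \ref{thm:free} with $L=\beta$, the left hand side of (\ref{eq:main}) is at most $\Lambda/\beta+3d^{4/5}\beta^{3/5}$. The choice $\beta=\Lambda^{5/8}/\sqrt d$ gives $4\sqrt d\Lambda^{3/8}$.

For general $S$, put $\epsilon=(M+N)^{-1/2}$ and take an $\epsilon$-net of $\mB^N$ with at most $(3/\epsilon)^N$ points. Assign to each $\x\in S$ a nearest net point $\pi(\x)$. For $\x'\in\pi(S)$ define
\[
\tilde\Psi(\x',\z)=\inf_{\x\in S:\ \pi(\x)=\x'}\Psi(\x,\z).
\]
These functions are finite and $1$-Lipschitz in $\z$, and
\[
\Big|\inf_{\x\in S}\Psi(\x,B\x)-\min_{\x'\in\pi(S)}\tilde\Psi(\x',B\x')\Big|\leq\epsilon\|B\|.
\]
The finite case and (F1) give (\ref{eq:main}). The last claim is (F2).
\end{proof}

For maxima of bilinear forms the lemma can be used on both sides of the matrix. The error then has a better exponent and depends on the set only through its Gaussian width.

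\begin{theorem}\label{thm:sup}
Let $A$ be an isotropic rank $d$ ensemble, let $T\subset\mB^N\times\mB^M$ be nonempty, and let $\psi:T\to\mR$ be bounded. For standard normal $\h$ and $\g$, set $w=\mE\sup_{(\x,\bv)\in T}\h^T\x+\mE\sup_{(\x,\bv)\in T}\g^T\bv$. Then
\[
\Big|\mE\sup_T\big(\bv^TA\x+\psi(\x,\bv)\big)-\mE\sup_T\big(\bv^TG\x+\psi(\x,\bv)\big)\Big|\leq4d\sqrt w.
\]
\end{theorem}

\begin{proof}
It suffices to consider finite $T$ with $w>0$. Add $\epsilon P(\x)+\epsilon P'(\bv)$ to both objectives, where $P'$ is an independent copy of (\ref{eq:P}) on $\mR^M$. On the ball, $\|\x^{\otimes p}-\x'^{\otimes p}\|\leq p\|\x-\x'\|$, so $\mE(P(\x)-P(\x'))^2\leq14\|\x-\x'\|^2$. By the Jensen and Sudakov--Fernique inequalities, each expected supremum increases by an amount in $[0,4\epsilon w]$.

Replace the supremum by the soft maximum $\beta^{-1}\log\sum_T\exp(\beta\,\cdot)$. As in (\ref{eq:der}), and since $J_{ba}=-J_{ab}$, the derivative of its mean along $A(t)$ is
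\[
-\frac\beta2\sum_{a<b}\mE\left\la\big((\x^1)^TJ_{ab}\x^2\big)\big((\bv^1)^TK_{ab}\bv^2\big)\right\ra,\qquad\mbox{where}\quad\bv^TK_{ab}\bv'=\sum_i(\bv_{ia}\bv'_{ib}-\bv_{ib}\bv'_{ia}).
\]
Each $K_{ab}$ is antisymmetric and has norm one. Lemma \ref{lem:real} applies with $h=\beta\epsilon$ to the $\x$-marginal given $(A(t),P')$, and to the $\bv$-marginal given $(A(t),P)$. The derivative is therefore at most $\frac\beta2\binom d2\frac{4}{\beta\epsilon}\leq d^2/\epsilon$ in absolute value. Let $\beta\to\infty$ and take $\epsilon=d/(2\sqrt w)$.
\end{proof}

\vspace{.05in}
\noindent\underline{4) \textbf{\emph{Checking that the hypotheses are needed:}}} We now give the two examples announced in Section \ref{sec:diff}.

\textbf{\emph{(i)}} \emph{Theorem \ref{thm:main} fails if the matrix acts on two vectors.} Let $A$ be complex with $m=\lfloor3n/4\rfloor$, and minimize $(\|B\x\|^2+\|BJ\x\|^2)^{1/2}$ over unit $\x$. For $B=A$ the minimum is $0$, since $\ker A$ is nontrivial and invariant under $J$. For $B=G$ the objective is $\|A'\x\|$, where $A'$ is a complex Gaussian matrix with $2m$ rows. By Theorem \ref{thm:main} and the smallest singular value of a real $4m\times2n$ Gaussian matrix, the minimum is $(\sqrt3-\sqrt2+o(1))\sqrt n$.

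\textbf{\emph{(ii)}} \emph{The error must depend on $d$.} Take a single block with $d=N$, namely $A=K+\gamma I$. Here $K$ is antisymmetric, and $\gamma$ and the entries of $K$ above the diagonal are iid standard normals. Condition (\ref{eq:iso}) holds. However, the minimum of $\x^TA\x$ over the unit sphere is $\gamma$, whereas that of $\x^TG\x$ is $-(1+o(1))\sqrt{2N}$.

\section{Exactness of the rank $d$ emulation}
\label{sec:pr}

Let $d$ be fixed, $N=dn$, and $m/n\to\alpha\in(0,\infty)$. Let $A$ be an isotropic rank $d$ ensemble, $\bar\x$ a fixed unit vector, and $\bar\z=A\bar\x$. The observation $\y_i$ is a fixed function of $\bar\z_i$ and of iid noise independent of $A$. Noiseless PR is the case $\y_i=\|\bar\z_i\|$. Constants $C$ below do not depend on $n$, and ``with high probability'' means with probability tending to one.

PR involves two vectors, $\x$ and $\bar\x$. Since $\bar\x$ is fixed, it can be removed by conditioning. Set
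\[
\cH=\{\x:\ \bar\x^TJ_{ab}\x=0\mbox{ for all }a,b\},\qquad U_A=\cH\cap\bar\x^\perp,\qquad U_G=\bar\x^\perp.
\]
The subspace $\cH$ contains $\bar\x$ and has codimension at most $d^2$. For complex PR it is $\{\x:\bar\x^*\x\in\mR\}$, so restricting to $\cH$ only fixes the global phase.

By (\ref{eq:cov}), the restriction of $A$ to $U_A$ is independent of $(\bar\z,\y)$. It is an isotropic rank $d$ ensemble on $U_A$. We couple the two models so that $G\bar\x=\bar\z$ and both have the same observations. We write $\mE'$ for the expectation conditional on $(\bar\z,\y)$.

For $B\in\{A,G\}$, $s^2\leq c\leq1$ and $r=\sqrt{c-s^2}$, the parametric manifold is
\begin{equation}
\xi_B(c,s)=\frac1N\min_{\bu\in U_B,\ \|\bu\|=1}\ \sum_{i=1}^m\ell(s\bar\z_i+rB_i\bu,\y_i). \label{eq:xi}
\end{equation}
For the amplitude loss, $N\xi_G$ is the fundamental optimization (fd-pro) of \cite{Sto25}. For complex $A$, $s\geq0$, and a phase invariant loss, $N\xi_A$ is the minimum of (\ref{eq:obj}) subject to $\|\x\|^2=c$ and $|\bar\x^*\x|=s$.

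We call a measurable loss $\ell\geq0$, continuous in $z$, \emph{regular} if the following holds. There are a constant $K$ and a variable $W=W(\bar\z_1,\y_1)\geq0$ with $\mE(W+\ell(0,\y_1))<\infty$ such that, for all $\epsilon\in[0,1]$ and all $z,z'\in\mR^d$,
\begin{equation}
\|z'-z\|\leq\epsilon(1+\|z\|+\|\bar\z_1\|)\quad\Longrightarrow\quad\ell(z',\y_1)+W\leq(1+K\epsilon)\big(\ell(z,\y_1)+W\big). \label{eq:reg}
\end{equation}
By the mean value theorem, $\ell(z,y)=\big|\|z\|^p-\phi(y)\big|^q$ is regular whenever $p,q\geq1$ and $\mE|\phi(\y_1)|^q<\infty$. One takes $W=1+\|\bar\z_1\|^{pq}+|\phi(\y_1)|^q$. This covers both the amplitude loss analyzed in \cite{Sto25} and the intensity loss simulated there.

\begin{theorem}\label{thm:pr}
In the above setting the following hold.
\begin{itemize}
\item[(i)] Let $S\subset\cH\cap\mB^N$ and $\Psi$ be as in Theorem \ref{thm:main}. They may depend measurably on $(\bar\z,\y)$. With probability at least $1-4e^{-t^2/2}$,
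\[
\Big|\inf_{\x\in S}\Psi(\x,A\x)-\inf_{\x\in S}\Psi(\x,G\x)\Big|\leq\Delta+2t.
\]
\item[(ii)] For the amplitude loss, with high probability,
\[
\sup_{s^2\leq c\leq1}\Big|\sqrt{\xi_A(c,s)}-\sqrt{\xi_G(c,s)}\Big|\leq Cn^{-1/8}(\log n)^{3/8}.
\]
\item[(iii)] For every regular loss, $\sup_{s^2\leq c\leq1}|\xi_A(c,s)-\xi_G(c,s)|\to0$ in probability.
\end{itemize}
\end{theorem}

The square root of the amplitude objective is $1$-Lipschitz in $A\x$. Part (i) thus covers amplitude-based PR over any phase-aligned constraint set, such as sparse vectors or the range of a generative network.

The intensity objective is not Lipschitz, and a small Euclidean error in $A\x$ can change it greatly. For part (iii) we spread such an error evenly over the measurements. This uses a dual form of Kashin's theorem \cite{Kas77}.

\begin{lemma}\label{lem:spread}
For $B\in\{A,G\}$, with high probability every $\e\in\mR^M$ can be written as $\e=B\bw+\e'$, where $\bw\in U_B$ and $\|\bw\|+\max_i\|\e'_i\|\leq C\|\e\|/\sqrt N$.
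\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $U_B$. For each unit $\bv$, the vector $\Pi B^T\bv$ is standard normal on $U_B$. Let $k=\lfloor c_0N\rfloor$ for a small constant $c_0>0$. A union bound over supports and nets, as in \cite{BDDW08}, shows that with high probability $\|\Pi B^T\bv\|\geq\frac12\sqrt N\|\bv\|$ for all $\bv$ supported on $k$ blocks.

Split an arbitrary $\bv$ as $\bv'+\bv''$, where $\bv'$ consists of its $k$ largest blocks. Then
\[
\|\bv''\|\leq k^{-1/2}\sum_i\|\bv_i\|,\qquad\|\bv'\|\leq2N^{-1/2}\big(\|\Pi B^T\bv\|+\|B\|\|\bv''\|\big).
\]
By (F1), $\|\Pi B^T\bv\|+\sum_i\|\bv_i\|\geq\sqrt N\|\bv\|/C$. The left hand side is the support function of the compact convex set
\[
\{B\bw+\e':\ \bw\in U_B,\ \|\bw\|\leq1,\ \max_i\|\e'_i\|\leq1\}.
\]
This set therefore contains the ball of radius $\sqrt N/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pr}]
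\emph{Part (i).} Write $\x=s\bar\x+\bu$ with $\bu\in U_A$. Then $B\x=s\bar\z+B\bu$ for both matrices. Take the infimum over $s$ first, and apply Theorem \ref{thm:main} on $U_A$, conditionally on $(\bar\z,\y)$.

\emph{A comparison on spheres.} Let $f:\mR^M\to\mR$ be $1$-Lipschitz and determined by $(\bar\z,\y)$. Let $D_B$ be the minimum of $f(B\bu)$ over unit $\bu\in U_B$.

Restricting the minimum in $D_G$ to $U_A$ changes $\mE'D_G$ by $O(1)$. To see this, compose $G$ with an independent uniform rotation of $U_G$. The law of $G$ is unchanged, and a minimizer becomes uniform on the sphere and independent of $\|G\|$. Its expected distance from the unit sphere of $U_A$ is $O(N^{-1/2})$, while the norm of $G$ on $U_G$ has mean $O(\sqrt N)$.

Theorem \ref{thm:main} now shows that, for large $n$ and $B\in\{A,G\}$,
\begin{equation}
|D_B-\mE'D_G|\leq3\Delta\qquad\mbox{with conditional probability at least }1-2e^{-\Delta^2/2}. \label{eq:sphere}
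\end{equation}
We use this at the $O(N^2)$ points of a $1/N$-net of the half disc $\{(s,r):s^2+r^2\leq1,\ r\geq0\}$. We also work on the high probability event that $\|A\|,\|G\|\leq C\sqrt N$.

\emph{Part (ii).} Take $f(\z)=(\sum_i(\|s\bar\z_i+r\z_i\|-\y_i)^2)^{1/2}$. Then $D_B=\sqrt{N\xi_B}$, and this is $C\sqrt N$-Lipschitz in $(s,r)$. A union bound over the net gives $\sup|\sqrt{\xi_A}-\sqrt{\xi_G}|\leq7\Delta/\sqrt N$ with high probability.

\emph{Part (iii), small $r$.} Let $W_i=W(\bar\z_i,\y_i)$, $V_i=\ell(0,\y_i)+W_i$, and $\xi^0(s)=N^{-1}\sum_i\ell(s\bar\z_i,\y_i)$. By (\ref{eq:reg}) with $\epsilon=1$,
\[
\ell(s\bar\z_i,\y_i)+W_i\leq(1+K)V_i.
\]
Fix a unit $\bu_0\in U_A$. The vectors $B_i\bu_0$ are iid standard normal and independent of $(\bar\z,\y)$. Applying (\ref{eq:reg}) in small steps along a segment gives
\[
\ell(s\bar\z_i+rB_i\bu_0,\y_i)-\ell(s\bar\z_i,\y_i)\leq(1+K)V_i\big(e^{Kr\|B_i\bu_0\|}-1\big)\leq(1+K)\,rV_ie^{K\|B_i\bu_0\|}.
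\]
By the law of large numbers, with high probability and for all $(c,s)$,
\begin{equation}
\xi_B(c,s)\leq\xi^0(s)+Cr\leq C'. \label{eq:bounded}
\end{equation}

Conversely, let $r\leq r_0<1$ and let $\bu$ attain the minimum in (\ref{eq:xi}). At most $Cr_0N$ blocks have $r\|B_i\bu\|>\sqrt{r_0}$. On these we bound $\ell(s\bar\z_i,\y_i)$ by $(1+K)V_i$. On the others we use (\ref{eq:reg}) with $\epsilon=\sqrt{r_0}$. Together with (\ref{eq:bounded}), this gives
\[
\xi^0(s)\leq\xi_B(c,s)+C\sqrt{r_0}+\frac CN\sum_iV_i{\bf 1}\{V_i>r_0^{-1/2}\}.
\]
Since $\mE V_1<\infty$, for every $\eta>0$ there is an $r_0>0$ such that, with high probability, both manifolds are within $\eta$ of $\xi^0$ on $\{r\leq r_0\}$.

\emph{Part (iii), $r\geq r_0$.} Define
\[
\cK_t=\Big\{\z:\sum_i\ell(\z_i,\y_i)\leq Nt\Big\},\qquad D_B(s,r,t)=\min_{\bu\in U_B,\ \|\bu\|=1}{\rm dist}(s\bar\z+rB\bu,\cK_t),
\]
with $D_B=\infty$ if $\cK_t$ is empty. This quantity is nonincreasing in $t$. When finite, it is of the form covered by (\ref{eq:sphere}) and is $C\sqrt N$-Lipschitz in $(s,r)$. For a net point $\theta$, let
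\[
t_\theta=\inf\{t:\ \mE'D_G(\theta,t)\leq4\Delta\}.
\]
It is finite because $\cK_t$ increases to $\mR^M$. Apply (\ref{eq:sphere}) at $t_\theta\pm1/N$ for every $\theta$. With high probability, for both $B$ and all $(s,r)$ within $1/N$ of $\theta$,
\begin{equation}
D_B(s,r,t_\theta-1/N)>0,\qquad D_B(s,r,t_\theta+1/N)\leq8\Delta. \label{eq:sandwich}
\end{equation}
The first inequality says that $\xi_B>t_\theta-1/N$. In particular, $t_\theta$ is bounded, by (\ref{eq:bounded}).

Put $\epsilon=\Delta/\sqrt N$, which tends to zero. By the second inequality, $s\bar\z+rB\bu=\z+\e$ for some unit $\bu\in U_B$, some $\z\in\cK_{t_\theta+1/N}$, and $\|\e\|\leq8\Delta$. Lemma \ref{lem:spread} gives
\[
s\bar\z+B(r\bu-\bw)=\z+\e',\qquad\|\bw\|+\max_i\|\e'_i\|\leq C\epsilon.
\]
Rescale $r\bu-\bw$ by the factor $\lambda$ that restores its norm to $r$. Then $|\lambda-1|\leq C\epsilon/r_0$, and the resulting feasible point has measurements
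\[
s\bar\z+\lambda B(r\bu-\bw)=\z+\lambda\e'+(\lambda-1)(\z-s\bar\z).
\]
Its $i$-th block is within $(C\epsilon/r_0)(1+\|\z_i\|+\|\bar\z_i\|)$ of $\z_i$. By (\ref{eq:reg}), $\xi_B\leq t_\theta+C\epsilon/r_0$. Both manifolds are therefore within $C\epsilon/r_0$ of the same number $t_\theta$. Since $\eta$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Algorithmic implications}
\label{sec:alg}

The criterion of \cite{Sto25real,Sto25} asks that the manifold have a single funnel, ending at $(c,s)=(1,1)$. We measure its failure by the depth of the deepest spurious funnel,
\[
b(\xi)=\sup_{\theta}\ \inf_{\gamma}\ \max_{t}\ \big(\xi(\gamma(t))-\xi(\theta)\big).
\]
Here $\theta$ ranges over $\{(c,s):0\leq s\leq\sqrt c\leq1\}$, and $\gamma$ over continuous paths in this set from $\theta$ to $(1,1)$. One may also restrict both to $c=1$, which gives $\sup_{0\leq s\leq s'\leq1}(\xi(1,s')-\xi(1,s))$.

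\begin{corollary}\label{cor:pt}
For every regular loss, every $\alpha$, and either version of $b$, we have $b(\xi_A)-b(\xi_G)\to0$ in probability. In particular, the set of ratios $\alpha$ for which $b\to0$ in probability is the same for complex PR and for real rank two PR.
\end{corollary}

\begin{proof}
Use $|b(\xi_A)-b(\xi_G)|\leq2\sup|\xi_A-\xi_G|$ and Theorem \ref{thm:pr}(iii).
\end{proof}

For a phase invariant loss, a funnel of positive limiting depth in the real model thus gives an actual trap in the complex one. Start from a minimizer of (\ref{eq:xi}) at the corresponding $\theta$. Every continuous path to the signal, in the ball or on the sphere as the case may be, must then raise (\ref{eq:obj}) by order $n$.

The corollary has two limitations. It does not certify the numerical values in \cite{Sto25}, which are read from lower bounds on $\xi_G$. It shows that any such lower bound is equally valid for complex PR. Also, a single funnel does not exclude local minima within a slice of fixed $(c,s)$, and we do not compare the existence of those.

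Individual runs of gradient methods can be compared directly. This needs only the standard Gaussian conditioning of \cite{Bol14,BM11}, and we include it for completeness. Let $A$ be complex, let $\y_i=|\bar\z_i|$, and for $B\in\{A,G\}$ iterate
\begin{equation}
\x^{(t+1)}=\sum_{j\leq t}\kappa_{t,j}\x^{(j)}-\frac1NB^T\bv^{(t)},\qquad\bv_i^{(t)}=f_t(B_i\x^{(t)},\y_i). \label{eq:gd}
\end{equation}
The $\kappa_{t,j}$ are real, locally Lipschitz functions of the norms of $\x^{(0)},\dots,\x^{(t)}$. The maps $f_t:\mC\times\mR\to\mC$ are Lipschitz and commute with conjugation of the first argument. Lipschitz gradients of phase invariant losses have these properties.

\begin{proposition}\label{prop:gd}
Let $\x^{(0)}\in\cH$ be deterministic, with norm and overlap with $\bar\x$ independent of $n$. For every fixed $t$, the recovery error of $\x^{(t)}$ (up to a phase for $A$, and up to a sign for $G$) converges in probability to the same constant in both models.
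\end{proposition}

\begin{proof}
Add independent Gaussian noise with coordinate variance $\tau^2/N$ to each $\x^{(j)}$, and with coordinate variance $\tau^2$ to each $\bv^{(j)}$. By (F1) this moves $\x^{(t)}$ by $O_t(\tau)$ with high probability. It thus suffices to treat $\tau>0$, for which the Gram matrices inverted below have nonsingular limits after normalization.

Let the columns of $X$ and $V$ be the vectors to which $A$ and $A^*$ have already been applied, with $\bar\x$ the first column of $X$. Let $\Pi_X$ and $\Pi_V$ project onto their complex spans. Conditionally on the past, the next product has the law
\[
A\x=A\Pi_X\x+V(V^*V)^{-1}(A^*V)^*\x_\perp+\|\x_\perp\|(I-\Pi_V)\g,\qquad\x_\perp=(I-\Pi_X)\x,
\]
with a fresh standard normal $\g$. The formula for $A^*\bv$ is symmetric. For $G$ the same formulas hold with real spans and real inner products.

We show by induction that the following limits exist in probability and agree in the two models. First, the inner products among $\bar\x$, the $\x^{(j)}$ and the $N^{-1}B^T\bv^{(j)}$ converge to real constants. Second, the joint empirical law of the complex entries of $\bar\z$, the $B\x^{(j)}$ and the $\bv^{(j)}$ converges in $W_2$ to a law invariant under simultaneous conjugation.

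The second property makes the normalized Hermitian inner products of the latter vectors asymptotically real. All coefficients in the conditioning formulas therefore have the same real limits in the two models, and the projections of the fresh noise are negligible. Real linear combinations, independent standard normal noise, and the maps $f_t$ all preserve the two properties. This closes the induction. The recovery error is a continuous function of the inner products.
\end{proof}

\section{Complex RDT}
\label{sec:rdt}

Theorem \ref{thm:main} is not tied to PR. Let $S\subset\mB^N$ and $T\subset\mB^M$ be compact and nonempty, let $\psi$ be continuous, and let $\g$ and $\h$ be independent standard normal vectors. The random primal and the random dual are
\begin{align*}
f_{rp}(B)&=\min_{\x\in S}\max_{\bv\in T}\big(\bv^TB\x+\psi(\x,\bv)\big),\\
f_{rd}&=\min_{\x\in S}\max_{\bv\in T}\big(\|\x\|\,\g^T\bv+\|\bv\|\,\h^T\x+\psi(\x,\bv)\big).
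\end{align*}
Gordon's inequality \cite{Gor88,TOH15} states that $f_{rd}$ is stochastically dominated by the primal for $G$ with the term $\gamma\|\x\|\|\bv\|$ added to its objective, where $\gamma$ is an independent standard normal.

\begin{corollary}\label{cor:gordon}
For every isotropic rank $d$ ensemble, and in particular for complex Gaussian matrices,
\[
\mE f_{rp}(A)\geq\mE f_{rd}-\Delta-1.
\]
If $S$ and $T$ are convex and $\psi$ is convex-concave, then $|\mE f_{rp}(A)-\mE f_{rd}|\leq\Delta+1$.
\end{corollary}

\begin{proof}
The function $\Psi(\x,\z)=\max_{\bv\in T}(\bv^T\z+\psi(\x,\bv))$ is $1$-Lipschitz in $\z$. Theorem \ref{thm:main} gives $|\mE f_{rp}(A)-\mE f_{rp}(G)|\leq\Delta$. Gordon's inequality gives $\mE f_{rp}(G)\geq\mE f_{rd}-1$.

In the convex case we argue as in \cite{Sto13,TOH15}. Exchange the minimum and the maximum in $f_{rp}(G)$ and apply Gordon's inequality to its negative. Since a max-min never exceeds the corresponding min-max, $\mE f_{rp}(G)\leq\mE f_{rd}+1$.
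\end{proof}

Because the comparison is made between the primals, any lifted bound or exact formula for $\mE f_{rp}(G)$ transfers with the same error. We finish with the complex form of the conic phase transition of \cite{ALMT14}.

\begin{corollary}\label{cor:cone}
Let $A$ be a complex $m\times n$ Gaussian matrix with $m\leq n$, and let $\cK\neq\{0\}$ be a closed convex cone in $\mC^n=\mR^{2n}$. Set $w=\mE\|\Pi_\cK\h\|$, where $\Pi_\cK$ is the projection onto $\cK$. With probability at least $1-2e^{-\Delta^2/2}$,
\[
\sqrt{2m}\geq w+3\Delta\ \Longrightarrow\ \ker A\cap\cK=\{0\},\qquad\sqrt{2m}\leq w-3\Delta\ \Longrightarrow\ \ker A\cap\cK\neq\{0\}.
\]
\end{corollary}

\begin{proof}
We may assume $\Delta\geq3$. For the first claim, let $S$ be the set of unit vectors of $\cK$, $T=\mB^{2m}$, and $\psi=0$. Then $f_{rp}(A)=\min_S\|A\x\|$ and $f_{rd}\geq\|\g\|-\|\Pi_\cK(-\h)\|$. Corollary \ref{cor:gordon} gives $\mE f_{rp}(A)>\Delta$, and (F2) gives the claim.

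For the second claim, apply Corollary \ref{cor:gordon} to $A^*$, which is again complex Gaussian. The problem
\[
\min_{\|\bv\|=1}\ \max_{\x\in\cK\cap\mB^{2n}}\bv^TA\x
\]
has a random dual of at least $\|\Pi_\cK\h\|-\|\g\|$. Its value is thus positive with the stated probability. In that case the convex cone $A\cK$ lies in no closed half-space through the origin, so $A\cK=\mC^m$.

Suppose that also $\ker A\cap\cK=\{0\}$. Each $\x\in\cK$ has an $\x'\in\cK$ with $A\x'=-A\x$, which forces $\x'=-\x$. Then $\cK$ is a real subspace of dimension $2m$. This gives $w\leq\sqrt{2m}$, a contradiction.
\end{proof}

Applied to descent cones, this shows that every convex regularizer has, to leading order, the same recovery threshold for $m$ complex Gaussian measurements as for $2m$ real ones. For complex $\ell_1$ minimization this is the block-sparse threshold with blocks of length two, in agreement with \cite{MAYB13}.

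\section{Conclusion}
\label{sec:conc}

The rank two model of \cite{Sto25} reproduces the parametric manifold of complex PR exactly in the proportional limit. The same holds for the rank $d$ model and any isotropic rank $d$ ensemble. The covariances of the two models differ only through antisymmetric overlaps, and a perturbation too weak to affect the optimal value makes these overlaps vanish. As a result, leading order bounds and formulas for Lipschitz one-vector problems with real Gaussian matrices hold for complex ones too, whether or not replica symmetry is broken.

Two questions remain open. We do not know the optimal error in Theorem \ref{thm:main}. And although two-vector problems can distinguish the models, we do not know whether the phase invariant ones that arise in PR do. These include stability uniformly over all signals and the existence of local minima within a slice.

\end{document}
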